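# An almost linear-time approximation scheme for concave-cost buy-at-bulk k-median in doubling metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the buy-at-bulk $k$-median problem one opens at most $k$ facilities in an $n$-point metric and builds a network that carries each of $W$ unit-demand clients to one of them. An edge shared by $x$ clients costs $h(x)$ per unit of length, where $h$ is a nondecreasing concave function common to all edges. A linear $h$ gives $k$-median and uncapacitated facility location, and a constant $h$ gives Steiner tree. We present a deterministic approximation scheme for every such $h$ in metrics of fixed doubling dimension. The bound $k$ is never exceeded and opening costs are arbitrary. The running time is $2^{(1/\varepsilon)^{O(1)}}\, n\, 2^{(\log\log nW)^{O(1)}}$, which for fixed $\varepsilon$ is almost linear in $n+W$. The proof perturbs $h$ so that long routes that come close to each other must merge. A dissection adapted to the merged routes then needs only a polynomial in $\log\log nW$ and $1/\varepsilon$ many crossings per region.

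**Keywords:** approximation schemes, $k$-median, facility location, buy-at-bulk network design, doubling metrics.

## 1 Introduction

In the *buy-at-bulk $k$-median* problem the input consists of a metric space $X$ with $n$ points, a multiset of $W$ *clients* located at points of $X$, opening costs $c_v\in[0,\infty]$, an integer $k$, and a nondecreasing concave function $h$ with $h(0)=0$. A solution opens a set $F\subseteq X$ of at most $k$ *facilities* and gives every client a walk to $F$ in the complete graph on $X$. The *load* $x_e$ of an edge $e$ is the number of clients whose walks use it. Writing $|e|$ for the length of $e$, we minimize

$$\sum_{v\in F}c_v+\sum_e |e|\,h(x_e).$$

The second sum is the *service cost*.

For $h(x)=x$ sharing saves nothing, and we obtain $k$-median and uncapacitated facility location. If $h(x)=1$ for all $x>0$ and $k=1$, we obtain Steiner tree. In between lie the standard models of economies of scale: rent-or-buy, $h(x)=\min\{x,M\}$; a choice of cables with fixed and per-unit charges, $h(x)=\min_i(\sigma_i+\delta_i x)$; and power laws. This paper gives one approximation scheme for the whole family when $X$ has fixed *doubling dimension* $d$, meaning that every ball is covered by $2^d$ balls of half its radius. Finite subsets of a fixed-dimensional Euclidean space have this property.

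### 1.1 Previous Work

The two ends of the family have been treated by different methods. Arora [2] obtained an approximation scheme for Euclidean Steiner tree from a patching lemma. For Euclidean $k$-median, Arora, Raghavan and Rao [3] gave a scheme in the plane. Kolliopoulos and Rao [16] gave a nearly linear-time scheme in every fixed dimension. They pointed out that patching had not worked for $k$-median, and instead adapted the dissection to the unknown solution.

The same division persists in doubling metrics, where Talwar [22] gave quasi-polynomial schemes. The TSP scheme of Bartal, Gottlieb and Krauthgamer [5] led to schemes for Steiner problems [6], eventually in nearly linear time [4]. For $k$-median, local search gives a polynomial-time scheme [12]. Cohen-Addad, Feldmann and Saulpic [8] gave a randomized nearly linear-time scheme, whose dependence on $\varepsilon$ was recently improved [9].

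Flow-dependent edge costs go back to Gilbert [13], and their approximability to Salman et al. [21]. With a single sink, a constant factor is achievable in general metrics [15]. The combination with facility location was studied in [18, 20] and on trees in [19], and a constant factor for several cable types was recently reported [23]. For Euclidean instances with prescribed sinks and polynomial total demand, Czumaj et al. [11] gave quasi-polynomial schemes. Adamaszek et al. [1] gave a polynomial-time scheme in the plane for one sink and one cable type whose capacity is not too large. The last two papers use cables with capacities, whose staircase costs are not concave.

### 1.2 Results and Techniques

**Results.** For every fixed $d$ and every concave $h$ as above, we compute a $(1+\varepsilon)$-approximate solution with at most $k$ facilities, deterministically, in time

$$2^{(1/\varepsilon)^{O(1)}}\cdot n\cdot 2^{(\log\log nW)^{O(1)}}.$$

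The hidden constants depend only on $d$. Clients may be specified by integer multiplicities. For fixed $\varepsilon$ the time is $n^{1+o(1)}$ as long as $W$ is at most quasi-polynomial in $n$.

We know of no earlier polynomial-time scheme for general concave costs in doubling metrics, even with a single prescribed sink. Nor do we know of one that chooses $k$ facilities under such costs in Euclidean space. At the two ends of the family the specialized schemes [4, 8] remain faster than ours. We do not obtain a scheme for staircase costs.

**Techniques.** A portal argument charges every edge a small detour at each of logarithmically many levels. The detour per level must therefore be tiny, and a region needs polylogarithmically many portals. We keep that many portals but show that very few have to be used. A coarse detour is charged to any part of the network at only a doubly logarithmic number of levels.

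To this end we replace $h$, in the analysis only, by $h(x)^{1-2\eta}x^\eta$ with $\eta$ about $\varepsilon/\log nW$. Costs barely change, but an optimal network becomes *confluent*: of two nearby routes, one must soon reach a facility or carry substantially more load. At a given scale the traffic is then accounted for by three kinds of edges. The first kind matters at few scales. The second kind lies on winding routes, and is paid for by the length that shortcutting would save, as in patching. The third kind lies on a bounded number of nearly straight *trunks* per ball.

**Adaptive dissection.** Trunks cannot afford coarse detours, so we choose cuts that meet them in few places and let the dynamic program guess the cuts. Solution-dependent cuts are the idea of [16]. Guessing the radii of a ball-carving decomposition [22] is due to [5].

Traffic that meets a cut close to a facility should stop there. We arrange this with the help of a reference solution: a few of its facilities are opened, and a few optimal ones are closed to make room. This exchange extends arguments of [10, 8] to shared networks. As in [7], iteration removes the need for a good reference solution.

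Section 2 contains definitions and preprocessing. Section 3 studies optimal networks under the perturbed cost, and Section 4 proves the Structure Theorem. Section 5 gives the dynamic program and the main theorem.

## 2 Preliminaries

We write $|xy|$ for distance and $OPT$ for the optimal cost, which we assume finite. Distances and values of $h$ are available in unit time. Constants in $O(\cdot)$ depend only on $d\ge1$, and logarithms are binary. We take $\varepsilon$ below a suitable constant and prove a ratio of $1+O(\varepsilon)$.

A set is *$s$-separated* if its points are at distance at least $s$ from each other. For $\alpha\ge2$, a ball of radius $\alpha s$ contains $\alpha^{O(1)}$ points of such a set. We use this packing bound without further mention.

By concavity $h(x)/x$ is nonincreasing and $h$ is subadditive. Hence, if walks are assembled from fixed pieces, we may bound their service cost by paying for each piece separately, according to the number of clients that use it.

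In a *forest solution* the edges are directed and form no cycle, each vertex has at most one outgoing edge, and facilities have none. Every client follows the outgoing edges to a facility, and every edge has positive load. The following is standard.

**Lemma 1** *Given walks that lead the clients to a set $F$ in a graph with nonnegative lengths, there is a forest solution for $F$ that uses only their edges and has no greater service cost.*

**Proof:** For each used edge take a supporting line $\sigma_e+\delta_ex$ of $h$ at $x_e$. Both coefficients are nonnegative. The service cost equals $\sum_e\sigma_e|e|$ plus, for each client, the sum of $\delta_e|e|$ over the edges it uses. A shortest-path forest to $F$ under the lengths $\delta_e|e|$ increases neither term, and the lines bound $h$ from above. □

**Lemma 2** *In $O(n\log n)$ time we can either solve the instance or reduce it, losing a factor $1+O(\varepsilon)$, to one of doubling dimension $O(d)$ in which $h(1)=1$, all distances lie in $[1,\Delta]$ with $\Delta=(nW/\varepsilon)^{O(1)}$, and a solution of cost $O(nW)\,OPT$ is known.*

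**Proof:** If $h(1)=0$, open the cheapest point. Otherwise scale costs so that $h(1)=1$. By [14], a graph on $X$ with $O(n)$ edges that preserves distances within a factor 2 can be built in $O(n\log n)$ time. A *$\theta$-component* is a component formed by its edges of length at most $\theta$.

By binary search find the least $\theta$ such that at most $k$ of the $\theta$-components contain clients and each of these contains a point of opening cost at most $\theta$. Every client is within distance $OPT$ of its optimal facility, so $\theta\le2\,OPT$. Opening the cheapest point of each such component gives a solution of cost at most $U_0=2nW\theta$. If $\theta=0$ we are done.

Replace each $(\varepsilon\theta/n^2W)$-component by its cheapest point and move its clients there. A forest has fewer than $n$ edges, each costing at most $W$ per unit length, so solutions transfer in both directions at cost $O(\varepsilon\theta)$.

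Next, number the $2U_0$-components, and reset all distances between the $a$-th and the $b$-th to $8nU_0|a-b|$. This is a metric of doubling dimension $O(d)$. The original optimum and the known solution use no edge between these components, and neither does a 2-approximate solution of the new instance. Finally rescale distances and opening costs. □

Fix an integer $\Lambda=O(\log(nW/\varepsilon))$ with $2^\Lambda>\max\{\Delta,2W,n\}$, and set

$$\eta=\varepsilon/\Lambda,\qquad P=12/\eta,\qquad \mu=\lceil4\log(\Lambda/\varepsilon)\rceil+8,\qquad \tau=\lceil\log(\mu/\varepsilon)\rceil .$$

These choices give

$$2^\mu\ge2P,\qquad \tau\le\mu-4,\qquad \mu2^{-\tau}\le\varepsilon,\qquad \mu\Lambda^22^{-\mu}=O(\varepsilon^2).\tag{1}$$

The *perturbed cost* is $g(x)=h(x)^{1-2\eta}x^\eta$. It is a weighted geometric mean of $h(x)$ and $\sqrt x$, so it is nondecreasing and concave. Since $1\le h(x)\le x$ for $x\geq1$,

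$$2^{-\varepsilon}h(x)\le g(x)\le2^\varepsilon h(x)\qquad(1\le x\le W).\tag{2}$$

The arithmetic-geometric mean inequality gives $g(y)/g(x)\le(1-2\eta)h(y)/h(x)+2\eta\sqrt{y/x}$. Bound $h$ by a supporting line at $x$ and use $2\sqrt t=1+t-(\sqrt t-1)^2$. For each $x\ge1$ this yields a slope $\delta(x)>0$ such that

$$g(y)\le g(x)+\delta(x)(y-x)-\eta\,g(x)\big(\sqrt{y/x}-1\big)^2\qquad(y\ge0).\tag{3}$$

For nonempty $F\subseteq X$, let $\mathrm{serv}(F)$ be the minimum service cost under $g$. By Lemma 1 it is attained by a forest solution $T(F)$. An edge of this forest has *weight* $w_e=g(x_e)$.

Given two sets $F_0$ and $F$, the *double path* of a client is its path in $T(F_0)$, reversed, followed by its path in $T(F)$. It leads from $F_0$ to $F$. Edges of the two forests are regarded as distinct objects.

**Fact 1** *If the double paths of $\Phi$ clients each have length at least $s$ within an edge set $E$, then $s\,g(\Phi)\le\sum_{e\in E}|e|w_e$.*

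Indeed, if $\Phi_e$ of these clients use $e$, then $w_e\ge g(\Phi_e)\ge\Phi_e\,g(\Phi)/\Phi$. Multiply by $|e|$ and sum over $E$.

## 3 The Structure of Optimal Forests

An edge of $T(F)$ has *class* $i$ if its load lies in $[2^i,2^{i+1})$. Loads do not decrease along a path, and an edge of class $i$ is immediately preceded by at most one edge of that class. So the edges of each class split into maximal directed paths, which we call *strands*. A client that enters a strand follows it to its end. Therefore each client uses at most $\Lambda$ strands, and fewer than $2^{i+1}$ clients use a strand of class $i$.

The *vertices* of a strand are the tails of its edges. For such a vertex $u$, let $\lambda(u)$ be the length of the remainder of the strand from $u$ on.

**Lemma 3** *Let $u\ne u'$ be vertices of strands of $T(F)$.*

*(a) If the strands differ, then $\min\{\lambda(u),\lambda(u')\}\le P|uu'|$.*

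*(b) If they coincide, then the part of the strand between $u$ and $u'$ has length at most $P|uu'|$.*

**Proof:** Let $\Pi(v)$ be the path from $v$ to its facility and let $\varphi(v)=\sum_{e\in\Pi(v)}\delta(x_e)|e|$. Assume $\varphi(u)\ge\varphi(u')$. As $\varphi$ strictly decreases along paths, $u$ is not on $\Pi(u')$.

Let $a$ be the number of clients leaving $u$. Send them directly to $u'$ and then along $\Pi(u')$. The new loads are $y_e=x_e-a$ on $\Pi(u)\setminus\Pi(u')$ and $y_e=x_e+a$ on $\Pi(u')\setminus\Pi(u)$. Apply (3) to these edges. The linear terms add up to $a(\varphi(u')-\varphi(u))\le0$. The cost cannot decrease, so

$$\eta\sum_e|e|\,g(x_e)\big(\sqrt{y_e/x_e}-1\big)^2\le g(a)\,|uu'|.$$

It suffices to show that the coefficient of $|e|$ in this sum is at least $g(a)/12$ along the path whose length we want to bound. Note that $(1-1/\sqrt2)^2>1/12$.

In (b), the edges between $u$ and $u'$ lie outside $\Pi(u')$ and satisfy $a\le x_e<2a$. Hence $y_e/x_e<1/2$, which gives the bound. The same argument applies in (a) to the remainder of the strand of $u$, provided its class is at most that of $u'$.

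Otherwise the remainder of the strand of $u'$ lies outside $\Pi(u)$ and satisfies $x_e<a$. There $y_e/x_e>2$, so the coefficient is at least $g(x_e)y_e/(12x_e)\ge g(y_e)/12\ge g(a)/12$. □

We next view a strand $S$ at different scales. Identify $S$ with its sequence of vertices. The *length* of a sequence is the sum of the distances between consecutive terms. Set $S_t=S$ for $t<0$.

For $t\ge0$, divide $S_{t-2\mu}$ into *blocks of level $t$*. A block starts at the first vertex $v$ not yet covered, and extends to the last vertex of $S_{t-2\mu}$ that is within distance $2^t$ of $v$. The sequence $S_t$ retains the first and last vertex of every block. A block is *flat* if its length is at most $2^{t+1}$, and *winding* otherwise.

**Lemma 4** *(a) The first vertices of the blocks of level $t$ are $2^t$-separated. (b) Every vertex of $S$ is within distance $2P2^t\le2^{t+\mu}$ of $S_t$. (c) The winding blocks of all levels have total length at most $4\mu$ times the length of $S$.*

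**Proof:** Part (a) holds by construction. By Lemma 3(b), every vertex of a block is within $P2^t$ of the block's first vertex, and (b) follows by induction. Passing from $S_{t-2\mu}$ to $S_t$ lengthens no block and removes at least half the length of each winding block. These savings telescope within each residue class of $t$ modulo $2\mu$, which proves (c). □

The last lemma of this section makes room for extra facilities. Given sets $F_0$ and $F$, we say that $a\in F_0$ is *paired* with $o\in F$ if every point of $(F_0\setminus\{a\})\cup(F\setminus\{o\})$ is at distance more than $20|ao|$ from $a$. If there is no such $o$, then $a$ is *unpaired*.

**Lemma 5** *Let $F_0$ and $F^*$ be nonempty sets of at most $k$ points. There are a nonempty $F\subseteq F^*$ and an integer $\nu\ge0$ such that at most $2\nu$ points of $F_0$ are unpaired, $|F|+\lfloor\varepsilon\nu\rfloor\le k$, and*

$$\mathrm{serv}(F)\le\mathrm{serv}(F^*)+O(\varepsilon)\big(\mathrm{serv}(F^*)+\mathrm{serv}(F_0)\big).$$

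**Proof:** For $o\in F^*$ let $R_o$ be the distance to the nearest other point of $F^*$, or $\infty$ if there is none. The balls of radius $R_o/3$ around these points are disjoint. Call $o$ *essential* if it is within $R_o/100$ of $F_0$. Let $m$ be the number of essential points and let $\nu=k-m$. All essential points will remain in $F$.

The ball of an essential point $o$ meets $F_0$. If it contains exactly one point of $F_0$, that point is paired with $o$, since $1/3-1/100>20/100$. Because $|F_0|\le k$, at most $\nu$ of these $m$ balls contain more than one. So at most $k-(m-\nu)=2\nu$ points are unpaired.

Let $m'=|F^*|-m$. We must delete $\lfloor\varepsilon\nu\rfloor-(\nu-m')\le\varepsilon m'$ points, if this number is positive. Suppose an inessential point $o$ serves $L_o$ clients in $T(F^*)$. Forwarding them to its nearest neighbor in $F^*$ costs at most $R_o\,g(L_o)$.

The double paths of these clients end at $o$ and start outside the ball of radius $R_o/100$ around it. Apply Fact 1 to the edges with an endpoint in that ball. An edge is counted for at most two balls, so the forwarding costs of all inessential points total at most $200(\mathrm{serv}(F^*)+\mathrm{serv}(F_0))$.

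Three-color $F^*$ so that each point differs in color from its chosen nearest neighbor. Some color has at least $m'/3$ inessential points. Delete the required number of these, taking those cheapest to forward. This costs at most a $3\varepsilon$ fraction of the total. □

## 4 The Structure Theorem

Throughout this section $F_0$ is the facility set of a known feasible solution, the *reference solution*. We first build nets that give priority to $F_0$. Set $Z_t=X$ for $t\le0$, and apply the following process for $t=1,\dots,\Lambda$.

**Build-Net:**
*Input:* the set $Z_{t-1}$.
*Process:* Choose a maximal $2^t$-separated subset $A$ of $Z_{t-1}\cap F_0$. Each point of $Z_{t-1}$ within $4\cdot2^t$ of $A$ takes its nearest point of $A$ as *parent*. Among the remaining points choose a maximal $2^t$-separated subset $A'$, and let each of them take its nearest point of $A'$ as parent.
*Output:* $Z_t=A\cup A'$.

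Let $y_t$ be the ancestor of $y$ in $Z_t$, with $y_t=y$ for $t\le0$. A *node* is a pair $(t,z)$ with $t\ge0$ and $z\in Z_t$. Its *cell* is $\{y:y_t=z\}$. The nodes form a tree in which each node has $O(1)$ children.

**Fact 2** *The sets $Z_t$ are nested, $Z_t$ is $2^t$-separated, and $z_t=z$ for $z\in Z_t$. For every $y$ we have $|yy_t|\le8\cdot2^t$. If $y_t\notin F_0$, then $y$ is at distance at least $2^t$ from $F_0$.*

Only the last claim needs proof, and only for $t\ge1$. Points of $F_0$ have parents in $F_0$. So if $y_t\notin F_0$, all the parents on the way from $y$ were chosen from sets $A'$. Thus $|yy_{t-1}|\le2^t$, and $y_{t-1}$ is farther than $4\cdot2^t$ from $A$. On the other hand, every point of $F_0$ is within $2\cdot2^t$ of $A$.

A *dissection* is specified by a radius $\rho(j,z)$ for each level $-\mu\le j<\Lambda$ and each $z\in Z_j$. The radius is one of the $2^\mu$ multiples of $2^{j-\mu}$ in $[8\cdot2^j,9\cdot2^j)$. The *$j$-label* of a point $y$ is the first $z\in Z_j$, in a fixed order of $X$, with $|y_{j-\mu}z|\le\rho(j,z)$. It exists because $z=y_j$ qualifies. The only *region* of level $\Lambda$ is $X$, and its *hub* is the point of $Z_\Lambda$. The other regions are produced recursively.

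**Cut-Region:**
*Input:* a region $B$ of level $j+1$.
*Process:* Group the points of $B$ by their $j$-labels.
*Output:* The groups, which are regions of level $j$. The hub of each is its common label.

A region of level $j$ lies within $10\cdot2^j$ of its hub and has $O(1)$ children. Regions of level at most $-4$ are single points. The *cut level* of two distinct points is the highest level at which their labels differ. It is at least $-4$.

The *portals* of a region of level $j$ are the points of $Z_{j-\mu-1}$ within $20\cdot2^j$ of its hub. There are $2^{O(\mu)}$ of them. They include the hubs of the region and of its descendants down to level $j-\mu-1$.

The *portal graph* has a vertex $(B,p)$ for every region $B$ and portal $p$ of $B$. A *horizontal* edge of length $|pq|$ joins $(B,p)$ to $(B,q)$. A *vertical* edge of length zero joins $(B,p)$ to the copy of $p$ in the parent of $B$, if that copy exists. We identify $y\in X$ with the only vertex of its region of level $-\mu$.

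A solution in the portal graph projects to a solution in $X$ of no greater cost. It is *$r$-light* if it uses at most $r$ vertical edges between any region and its parent.

We route through this graph as follows. The *ladder* of $y$ visits the hubs of the successive regions containing $y$, using one vertical and one horizontal edge per level. Let $y,y'$ have cut level $j$, and let $\max\{j-\mu,-\mu\}\le i\le j$. The *bridge of height $i$* from $y$ to $y'$ climbs the ladder of $y$ to level $i$ and continues vertically to level $j+1$. It then takes one horizontal edge and descends to $y'$ in the symmetric way. Its length is at most $|yy'|+O(2^i)$.

The bridge of height $j$ is the *plain route*. It has length $O(2^j)$, and all its vertical edges belong to ladders. The plain route from a point to itself is empty.

Now fix a nonempty set $F$ and put $C=\mathrm{serv}(F)+\mathrm{serv}(F_0)$. A node $(t,z)$ is *terminal* if its cell meets $F$ or if $z$ is an unpaired point of $F_0$. A client *visits* a node if its path in $T(F)$ has a vertex in the cell. Let $\Phi(t,z)$ be the number of visiting clients, and define

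$$b(t,z)=\begin{cases}0&\text{if }(t,z)\text{ is terminal,}\\ 2^t\,g(\Phi(t,z))&\text{otherwise.}\end{cases}$$

An edge is *near* $(t,z)$ if it has an endpoint within $9\cdot2^t$ of $z$.

**Lemma 6** *If a client visits a nonterminal node $(t,z)$, then the edges of its double path near the node have total length at least $2^t$. Consequently $\sum_{z\in Z_t}b(t,z)=O(C)$ for every $t$.*

**Proof:** The double path contains a point $y$ of the cell. If it leaves the ball of radius $9\cdot2^t$ around $z$, we are done. So assume it stays inside. If $z\notin F_0$, its part from $F_0$ to $y$ has length at least $2^t$ by Fact 2.

Otherwise $z$ is paired with some $o\in F$. We claim that $|zo|\ge2^t$. If not, $o_t\in F_0$ by Fact 2. Let $t'\le t$ be the least nonnegative level with $o_{t'}\in F_0$. Either $t'=0$ or, by Fact 2 again, $2^{t'-1}\le|zo|$. In both cases $|zo_{t'}|\le17|zo|$, and pairing forces $o_{t'}=z$. Then $o$ lies in the cell of $(t,z)$, a contradiction.

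By the claim and by pairing, the ball contains no point of $F_0$ other than $z$ and no point of $F$ other than $o$. So the double path joins $z$ to $o$ and has length at least $2^t$.

The bound on the sum follows from Fact 1, since an edge is near $O(1)$ nodes of each level. □

Summing Lemma 6 over all levels loses a factor $\Lambda$. The next lemma is the main step. It reduces the factor to $O(\mu)$ once a thin set of nodes is set aside.

**Lemma 7** *There are sets $K_j\subseteq Z_{j-\mu}$, for $\mu\le j<\Lambda$, such that every ball of radius $10\cdot2^j$ contains $O(2^\mu)$ points of $K_j$, and*

$$\sum_j\ \sum_{p\in Z_{j-\mu}\setminus K_j}b(j-\mu,p)=O(\mu)\,C.$$

**Proof:** Fix $j$, put $s=2^{j-\mu}$, and write $p$ for the node $(j-\mu,p)$. Call an edge of $T(F)$ or $T(F_0)$ *big* if its length is at least $s$. Any other edge, with tail $u$, is

- *final* if $\lambda(u)\le s/(4\Lambda)$,
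- *medium* if $s/(4\Lambda)<\lambda(u)\le P2^j$,
- a *trunk edge* if $\lambda(u)>P2^j$.

If a strand has a trunk edge near $p$, then by Lemma 4(b) $p$ is within $11s$ of a vertex of one of that strand's blocks of level $j$. Put $p$ in $K_j$ if this happens for some strand with a flat block.

The vertices of a block of length $\ell$ are covered by $\ell/s+1$ balls of radius $s$. Hence $O(\ell/s+1)$ points of $Z_{j-\mu}$ are within $11s$ of them.

By Lemma 3(a), tails of trunk edges on different strands of one forest are more than $2^j$ apart. So $O(1)$ strands contribute to $K_j$ inside a ball of radius $10\cdot2^j$. By Lemma 4(a) each does so through $O(1)$ flat blocks, and each flat block contributes $O(2^\mu)$ points. This proves the first claim.

Let $p\notin K_j$ be nonterminal. A double path uses at most $2\Lambda$ strands, so its final edges have total length at most $s/2$. By Lemma 6, every visiting client either uses a big edge or a trunk edge near $p$, or travels at least $s/2$ on medium edges near $p$. Subadditivity and Fact 1 give

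$$b(j-\mu,p)\le\sum_{e\text{ big}}s\,w_e+2\sum_{e\text{ medium}}|e|w_e+\sum_S s\,g\big(2^{i(S)+1}\big).$$

Here $e$ ranges over edges near $p$, and $S$ over strands with a trunk edge near $p$. The class of $S$ is $i(S)$.

Sum this over $p$ and $j$. An edge is near $O(1)$ nodes of each level. Over the levels at which it is big, the values of $s$ add up to at most $2|e|$, so the first terms total $O(C)$. It is medium at no more than $\log(4\Lambda P2^\mu)+1=O(\mu)$ levels, so the second terms total $O(\mu)C$.

A strand $S$ appears in the third term only if $p$ is within $11s$ of one of its winding blocks. A winding block of length $\ell>s$ thus accounts for $O(\ell)\,g(2^{i(S)})$. Every edge of $S$ has weight at least $g(2^{i(S)})$, so by Lemma 4(c) the third terms total $O(\mu)C$. □

We now choose the radii at random. Randomness serves only to prove that a good dissection exists. Set $K_j=\emptyset$ for $j<\mu$.

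A candidate radius $\rho$ for $(j,z)$ *touches* $p\in Z_{j-\mu}$ if it differs from $|pz|$ by at most $17\cdot2^{j-\mu}$. A touched point is within $10\cdot2^j$ of $z$, and each point is touched by at most 35 candidates. By Lemma 7 and averaging, at least half of the $2^\mu$ candidates touch only $O(1)$ points of $K_j$. Choose $\rho(j,z)$ uniformly among these, independently for all $(j,z)$. Let $M_j$ be the set of points touched by a chosen radius of level $j$.

**Fact 3** *(a) Every region of level $j+1$ contains $O(1)$ points of $K_j\cap M_j$. For each $p$, the event $p\in M_j$ depends only on the radii of level $j$ and has probability $O(2^{-\mu})$.*

*(b) Points $y,y'$ have different $j$-labels with probability $O(|y_{j-\mu}y'_{j-\mu}|/2^j)$.*

*(c) If $y\neq y'$ lie in one cell of level $t$, then their cut level $i$ depends only on the radii of levels below $t+\mu$, and $E[2^i]=O(\mu2^t)$.*

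**Proof:** Only $O(1)$ radii of level $j$ can affect a given point or a given region of level $j+1$, and each takes any one value with probability at most $2^{1-\mu}$. This gives (a).

For (b), the labels can differ only if $p=y_{j-\mu}$ and $q=y'_{j-\mu}$ are distinct and some $\rho(j,z)$ lies between $|pz|$ and $|qz|$. Then $|pq|\ge2^{j-\mu}$, and at most $2|pq|/2^{j-\mu}$ candidates lie in that range.

In (c), the labels agree at all levels from $t+\mu$ on. At a lower level $i$ they differ with probability $O(\min\{1,2^{t-i}\})$ by (b). Multiply by $2^i$ and sum. □

**Theorem 1 (Structure Theorem)** *Consider an instance preprocessed by Lemma 2, and suppose that the reference solution costs at most $U$. For some $r=(\mu/\varepsilon)^{O(1)}$ there is a dissection whose portal graph contains an $r$-light solution with at most $k$ facilities and cost at most $OPT+O(\varepsilon)U$.*

**Proof:** Apply Lemma 5 to $F_0$ and an optimal facility set $F^*$, obtaining $F$ and $\nu$. By (2), $C=O(U)$. Choose the radii at random as above.

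We open $F$. Every client follows its path in $T(F)$, with each edge replaced by a walk in the portal graph. The client stops early if one of these walks ends at a facility. We measure service cost by $g$. Let $e=(u,v)$ be an edge whose endpoints have cut level $j$.

CASE A. *$|e|>2^{j-\mu}$.*

Replace $e$ by the bridge of height $j-\tau$. Beyond $|e|w_e$, this costs $O(2^{j-\tau})w_e$. For such $j$ we have $|u_{j-\mu}v_{j-\mu}|\le17|e|$. By Fact 3(b) and (1), the expected additional cost for $e$ is

$$\sum_{j:\,2^{j-\mu}<|e|}O\big(\min\{1,|e|/2^j\}\big)\,2^{j-\tau}w_e=O(\mu2^{-\tau})\,|e|w_e=O(\varepsilon)\,|e|w_e .$$

CASE B. *$|e|\le2^{j-\mu}$.*

Here $j\ge\mu$. The points $p=u_{j-\mu}$ and $q=v_{j-\mu}$ also have cut level $j$, and $|pq|\le17\cdot2^{j-\mu}$. Some chosen radius separates them, so both belong to $M_j$. The clients on $e$ follow the sequence of nodes

$$(0,u),\ (1,u_1),\ \dots,\ (j-\mu,p),\ (j-\mu,q),\ \dots,\ (1,v_1),\ (0,v).$$

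A step between a node and its parent uses the plain route. The step from $p$ to $q$ uses the bridge of height $j-\mu$ if $p\in K_j$, and the bridge of height $j-\tau$ otherwise.

The clients stop at the first terminal node $(t,z)$ of the sequence, if there is one. If its cell meets $F$, they take the plain route from $z$ to a fixed facility in that cell. If not, $z$ is an unpaired point of $F_0$, and we open it. Stopping at the initial node costs no travel, because its cell is $\{u\}$.

We pay for all edges of Case B together. Charge each step to the nonterminal node $(t,z)$ that it leaves, along with the route to a facility that may follow it. For fixed $j$, there are $O(1)$ possible steps out of this node. Each is a fixed piece, used only by clients that visit the node, and only if $z_{j-\mu}\in M_j$.

CASE B1. *Plain routes and bridges of height $j-\mu$.* Such a bridge has length $O(2^t)$. A plain route charged to $(t,z)$ joins two points of a cell of level at most $\min\{t+1,j-\mu\}$. By Fact 3(c), its length is bounded by a quantity that has mean $O(\mu2^t)$ and is independent of $M_j$. By Fact 3(a), Lemma 6 and (1), the expected total is

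$$\sum_j\ \sum_{t\le j-\mu}\ \sum_{z\in Z_t}O(\mu2^{-\mu})\,b(t,z)=O(\mu\Lambda^22^{-\mu})\,C=O(\varepsilon)\,C .$$

CASE B2. *Bridges of height $j-\tau$.* These have length $O(2^{j-\tau})$ and leave points $p\in M_j\setminus K_j$. By Fact 3(a) and Lemma 7, the expected total is

$$\sum_j\ \sum_{p\notin K_j}O(2^{-\mu})\,2^{\mu-\tau}\,b(j-\mu,p)=O(\mu2^{-\tau})\,C=O(\varepsilon)\,C .$$

*Facilities.* An unpaired point $a$ is opened only if $a_{j-\mu}\in M_j$ for some $j$. This has probability $O(\Lambda2^{-\mu})=O(\varepsilon^2)$. So in expectation there are $O(\varepsilon^2)\nu$ new facilities, with opening cost $O(\varepsilon^2)U$.

By Markov's inequality, for some choice of radii these two quantities and the sum of the additional charges above are all at most four times their means. The number of new facilities is then an integer no larger than $\varepsilon\nu$, so by Lemma 5 at most $k$ facilities are open. By Lemma 5 and (2), the total cost under $h$ is at most $OPT+O(\varepsilon)U$.

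*Lightness.* Consider the vertical edges between a region $B$ of level $t$ and its parent. Ladders use only the one at the hub of $B$. Any other used edge belongs to a bridge of cut level $j\in[t,t+\mu]$ inside the ancestor of $B$ at level $j+1$.

For each such $j$, bridges of height $j-\tau$ use hubs of the $2^{O(\tau)}$ descendants of that ancestor at level $j-\tau$. There are only $O(1)$ bridges of height $j-\mu$, by Fact 3(a). Hence $r=O(\mu)2^{O(\tau)}=(\mu/\varepsilon)^{O(1)}$ suffices. □

## 5 The dynamic program

The nets depend only on $F_0$, but the radii depend on the optimal solution. The algorithm therefore searches over dissections as well as over solutions.

We use ordinary navigating nets [17] for proximity queries. They are built in time $n\Lambda^{O(1)}$, and list the points of an $s$-separated set in a ball of radius $\alpha s$ in time $(\alpha\Lambda)^{O(1)}$. This suffices to run Build-Net and to list portals within our time bound.

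### 5.1 The table definition

A *candidate* is a region of some dissection, together with its level and hub.

**Lemma 8** *There are $n2^{O(\mu^2)}$ candidates, and Cut-Region can split each in $2^{O(\mu)}$ ways. All candidates and splits can be generated in time $n2^{O(\mu^2)}$.*

**Proof:** A split depends on $O(1)$ radii. A candidate of level $j$ with hub $z$ lies in the ball of radius $10\cdot2^j$ around $z$. It is defined by prescribing a label at each level $i\ge j$.

The conditions for $i\ge j+\mu$ depend on a point $y$ only through $y_j$, which takes $O(1)$ values in the ball. Together they select one of $O(1)$ subsets. Each of the other $\mu$ conditions is determined, within the ball, by $O(1)$ radii and one of $O(1)$ labels. This gives $2^{O(\mu^2)}$ candidates per pair $(j,z)$, and there are $2^{O(\mu)}$ levels.

We store a candidate as the list of its $2^{O(\mu)}$ points in $Z_{j-\mu}$. Candidates are generated from the top down, discarding duplicates. □

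Let $H=\Lambda+\mu+1$ be the number of levels and let $\gamma=\varepsilon/H$. An *estimate* is zero or an integer $\lfloor(1+\gamma)^i\rfloor\le2W$. A *cost index* is a number $(1+\gamma)^i\varepsilon U/(nH)\le2U$ with $i\ge0$. There are $2^{O(\mu)}$ of each.

Let $G_B$ be the part of the portal graph formed by $B$ and its descendants. An *interface* of $B$ consists of

1. at most $r$ vertical edges to the parent, each marked incoming or outgoing;
2. for each incoming edge, its continuation: the outgoing edge by which its clients next leave $G_B$, or a mark that they reach a facility first;
3. for each incoming edge, an estimate of its load;
4. for each outgoing edge, an estimate of the number of clients located in $B$ that leave $G_B$ *for the first time* by that edge.

Item 4 omits through traffic. As a result, rounding errors accumulate over the levels only, and not along the possibly much longer paths of the solution.

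A table entry is indexed by a candidate, an interface and a cost index. It stores the least number of facilities with which the rules below attain that index. Indexing by cost instead of by the number of facilities is taken from [16].

### 5.2 Computing the table entries

At a bottom region $\{v\}$ there are two options. If $v$ is opened, the cost index must be at least $c_v$, and the vertical edge is unused or is incoming and ends at $v$. If $v$ is closed, the edge is outgoing with an estimate at least the number of clients at $v$. It may instead be unused if there are no such clients.

For a higher candidate $B$, we enumerate a split, an entry for each child, and a set of directed horizontal edges on $O(r)$ portals of $B$. These edges, the vertical edges in the interfaces of $B$ and its children, and the children's continuations form the *local graph*.

Its *sources* are the incoming edges of $B$ and the outgoing edges of the children. For an edge $e$, let $\hat x_e$ be the sum of the estimates of the sources from which $e$ is reached in the local graph. We require the following.

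C1. Every used portal of $B$ has exactly one edge leaving it. The local graph is acyclic and realizes the continuations declared by $B$.

C2. The estimate of each outgoing edge of $B$ is at least the sum of the estimates of the children's outgoing edges from which it is reached.

C3. The estimate of each incoming edge $e$ of a child is at least $\hat x_e$.

C4. The cost index is at least the sum of the children's indices plus $\sum|e|\,h(\hat x_e)$ over the horizontal edges.

Among the valid combinations we keep one with the fewest facilities. At the root we take the empty interface and the least cost index that needs at most $k$ facilities. There are $2^{O(r\mu)}$ combinations per candidate, so the total time is $n\,2^{(\mu/\varepsilon)^{O(1)}}$.

**Lemma 9** *Given a reference solution of cost at most $U$, the dynamic program returns a feasible solution and an upper bound $U'\le OPT+O(\varepsilon)U$ on its cost.*

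**Proof:** By C1 and induction, the chosen local graphs assemble into a forest solution.

Consider a client on an edge $e$ of the local graph of $B$. If it has been outside $G_B$, assign it to its last entry into $G_B$ before $e$. Otherwise assign it to its first exit from its own child. This shows that $\hat x_e$ is the load of $e$ when all estimates are exact. Likewise C2 holds with equality for exact values.

By induction from the bottom, C2 makes all outgoing estimates upper bounds. By induction from the top, C3 then does the same for incoming estimates. So by C4 the cost is at most the root index $U'$.

Conversely, take the solution of Theorem 1 and make it a forest by Lemma 1. It remains $r$-light. Bypass every vertex that has a single incoming edge and no used vertical edge. By the triangle inequality this does not raise the cost. Every remaining vertex of a region is a branching vertex or meets a used vertical edge, so there are $O(r)$ of them.

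Choose the least permitted estimates, first the outgoing ones from the bottom and then the incoming ones from the top. Each rounding loses a factor of at most $1+\gamma$. Hence $\hat x_e\le(1+\gamma)^{2H}x_e$, and concavity gives $h(\hat x_e)\le(1+O(\varepsilon))h(x_e)$.

Finally choose the least permitted cost indices. A dissection has at most $nH$ regions, so this adds at most $\varepsilon U$ and loses a further factor $(1+\gamma)^H$. All values stay within their allowed ranges, and the root index is at most $OPT+O(\varepsilon)U$. □

### 5.3 Removing the need for a good reference solution

Start with the solution from Lemma 2 and use each output as the next reference solution. For a constant $\kappa$ with $\kappa\varepsilon\le1/2$, the successive bounds satisfy $U_{i+1}\le OPT+\kappa\varepsilon U_i$. Therefore

$$U_i\le\frac{OPT}{1-\kappa\varepsilon}+2^{-i}\,O(nW)\,OPT,$$

and $O(\log(nW/\varepsilon))$ rounds give a ratio of $1+O(\varepsilon)$. Since $\mu=O(\log\log nW+\log(1/\varepsilon))$, we have

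$$(\mu/\varepsilon)^{O(1)}\le(1/\varepsilon)^{O(1)}+(\log\log nW)^{O(1)}.$$

Rescaling $\varepsilon$ yields the main result.

**Theorem 2** *Fix $d$. Consider the buy-at-bulk $k$-median problem in an $n$-point metric of doubling dimension $d$, with $W$ unit-demand clients given by multiplicities, arbitrary nonnegative opening costs, and a nondecreasing concave function $h$ with $h(0)=0$. For every $\varepsilon>0$, a solution with at most $k$ facilities and cost at most $(1+\varepsilon)OPT$ can be computed deterministically in time*

$$2^{(1/\varepsilon)^{O(1)}}\cdot n\cdot2^{(\log\log nW)^{O(1)}},$$

*where the hidden constants depend only on $d$.*

### 5.4 Euclidean networks with free branching points

In Gilbert's model [13] the input lies in $\mathbb R^d$ and the network may branch anywhere. Facilities remain restricted to the input points. The bounds $\theta/2\le OPT\le U_0$ from the proof of Lemma 2 still hold.

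By Lemma 1 we may restrict attention to forests with fewer than $n$ additional vertices, all within distance $U_0$ of a client. Moving these vertices to a grid of spacing $\varepsilon\theta/(nW)$ costs $O(\varepsilon)OPT$. Add the $(nW/\varepsilon)^{O(1)}$ relevant grid points to $X$ with infinite opening cost. For fixed $d$ and $W$ polynomial in $n$, Theorem 2 then gives a polynomial-time approximation scheme for this model as well. This reduction does not preserve almost linear time.

## References

[1] A. Adamaszek, A. Czumaj, A. Lingas, and J. O. Wojtaszczyk. Approximation schemes for capacitated geometric network design. In *Proceedings of ICALP*, 2011.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45:753–782, 1998.

[3] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. In *Proceedings of STOC*, pages 106–113, 1998.

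[4] Y. Bartal and L.-A. Gottlieb. Near-linear time approximation schemes for Steiner tree and forest in low-dimensional spaces. In *Proceedings of STOC*, 2021.

[5] Y. Bartal, L.-A. Gottlieb, and R. Krauthgamer. The traveling salesman problem: low-dimensionality implies a polynomial time approximation scheme. *SIAM Journal on Computing*, 45, 2016.

[6] T.-H. H. Chan, S. Hu, and S. H.-C. Jiang. A PTAS for the Steiner forest problem in doubling metrics. *SIAM Journal on Computing*, 47, 2018.

[7] V. Cohen-Addad. Approximation schemes for capacitated clustering in doubling metrics. In *Proceedings of SODA*, 2020.

[8] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68, 2021.

[9] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. arXiv:2603.09846, 2026.

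[10] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. In *Proceedings of FOCS*, 2016.

[11] A. Czumaj, J. Czyzowicz, L. Gąsieniec, J. Jansson, A. Lingas, and P. Zylinski. Approximation algorithms for buy-at-bulk geometric network design. *International Journal of Foundations of Computer Science*, 22:1949–1969, 2011.

[12] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for $k$-means in doubling metrics. In *Proceedings of FOCS*, 2016.

[13] E. N. Gilbert. Minimum cost communication networks. *Bell System Technical Journal*, 46, 1967.

[14] L.-A. Gottlieb and L. Roditty. An optimal dynamic spanner for doubling metric spaces. In *Proceedings of ESA*, 2008.

[15] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. *SIAM Journal on Computing*, 38, 2009.

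[16] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean $k$-median problem. *SIAM Journal on Computing*, 37, 2007. Preliminary version in ESA 1999.

[17] R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. In *Proceedings of SODA*, 2004.

[18] A. Meyerson, K. Munagala, and S. Plotkin. Cost-distance: two metric network design. *SIAM Journal on Computing*, 38, 2008.

[19] S. Nematollahi and D. Vaz. Buy-at-bulk facility location on trees. arXiv:2608.26337, 2026.

[20] R. Ravi and A. Sinha. Approximation algorithms for problems combining facility location and network design. *Operations Research*, 54, 2006.

[21] F. S. Salman, J. Cheriyan, R. Ravi, and S. Subramanian. Buy-at-bulk network design: approximating the single-sink edge installation problem. In *Proceedings of SODA*, 1997.

[22] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. In *Proceedings of STOC*, 2004.

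[23] Constant-factor approximations for capacitated-cable facility location with multiple cable types. arXiv:2612.12877, 2026.
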